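# Identifying Latent Time Series and Spatial Factors from a Few Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Gridded measurements are often modelled as a few latent time series, spread over space by kernels and distorted by an unknown link function at each location. Wang et al. (2025) state that this model is identifiable from any non-degenerate latent trajectory. Their proof uses a continuum of latent states, and we show that the statement fails without further hypotheses. We then prove that finitely many time steps suffice, even when the links are arbitrary injective maps. For $D$ latent series whose factors vary in at least two spatial directions, and any analytic kernel family with $p$ parameters, $Dp+2$ generic snapshots determine the model up to an explicit ambiguity exactly when the graph of crossing snapshots is rigid. For Gaussian and Matérn kernels, two snapshots determine the spatial factors and three already determine a non-collinear trajectory, for every $D\ge3$. Gaussian factors are determined up to a common multiplier against models with at most $2D-3$ latents, and this bound is sharp. Matérn factors are determined exactly against models of any size. We also derive identifiability from the observed law under unknown noise, and the optimal resolution $1/L$ from $L$ random sensors.

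## 1. Introduction

In climate science and neuroimaging, thousands of sensors record the effects of a few interacting processes. A causal graph among those processes is meaningful only if the data determine the processes themselves. The SPACY framework of Wang et al. (2025) studies this question for the model

$$X^t(\ell)=g_\ell\big(F(\ell)^\top Z^t\big)+\varepsilon^t_\ell .$$

Here $Z^t\in\mathbb R^D$ is the latent state, $F$ collects $D$ spatial kernels, and $g_\ell$ is an unknown link at location $\ell$.

Their main result, Theorem 2, assumes a continuous domain, a linearly independent family of analytic kernels, diffeomorphic links, known $D$ and a shared noise law. It asserts that the kernels are determined exactly, and the latents up to permutation and scaling, as soon as no latent series is identically zero. The attraction is that almost nothing is assumed about the dynamics.

The proof has two gaps. It differentiates an identity over all latent values, although the identity is given at only $T$ states. It also treats the slope of $g_\ell^{-1}\circ\hat g_\ell$ as independent of $\ell$. Section 5 shows that both gaps lead to counterexamples. This leaves open whether a finite trajectory can be identified at all, since each link is an unknown function seen at only $T$ points.

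We show that it can. Two snapshots agree at a location exactly when their undistorted fields agree there. The set of such locations therefore does not depend on the links. It is a hypersurface, and a small piece of it is enough to recover the kernels.

| Result | Latent states used | Links | Fitted dimension | What is recovered |
|---|---|---|---|---|
| Wang et al. (2025) | all of $\mathbb R^D$, in the proof | diffeomorphisms | $D$ | stated claim fails |
| Theorem 1 | $Dp+2$, generic | injective | $\le D$ | latents up to an affine map; single latents if kernel products are independent |
| Theorem 2, Gaussian | two or more | injective | $\le 2D-3$ | single latents; factors up to a common multiplier |
| Theorem 2, Matérn | two or more | injective | any | single latents and exact factors |

*Table 1. Identifiability results for spatial factor processes. Our results assume a rigid crossing graph.*

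Our contributions are the following.

1. We prove exact identifiability from finitely many snapshots for general analytic kernels, under a condition on the trajectory that is generically necessary.
2. For Gaussian and Matérn kernels, we make the number of snapshots independent of $D$ and determine how far the latent dimension may be overspecified.
3. We transfer these results to the observed law under unknown noise, and give a sharp rate for finite sensor sets.

## 2. Related Work

**Causal Representation Learning.** Temporal methods obtain identifiability from variability of the latent transitions (Yao et al., 2022), or by giving each observed variable a single latent parent (Brouillard et al., 2024). Hälvä et al. (2021; 2024) treat unknown additive noise and spatial dependence for independent components. We use none of these assumptions. The closest work is Wang et al. (2025), whose model we adopt.

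**Post-Nonlinear Mixtures.** On a finite grid the model is a post-nonlinear mixture (Taleb and Jutten, 1999). Lyu and Fu (2022) identify the latent subspace without independence, for a generic mixing matrix and sources that vary over an open set. Their finite-sample guarantee is approximate. We know of no earlier exact result for a finite trajectory. Removing unit-specific transformations by comparing two periods is an idea from panel econometrics (Manski, 1987; Abrevaya, 2000).

**Zero Sets and Rigidity.** Curtis and Oppenheim (1987) use irreducibility to recover band-limited images from zero crossings. Our exponents are unknown, and we handle them with the theorem of Ax (1971). That theorem was recently applied to Gaussian mixtures by Améndola and Rodriguez (2026). Marcotte and Bruna (2026) apply it on analytic hypersurfaces with a transcendence count similar to our Lemma 4. Lemma 3 is a monomial version of the rank gaps of Huang (1999), D'Angelo and Lebl (2012) and Gao and Ng (2021), for which we give a direct proof. The parameter count in Theorem 1 follows Sontag (2002) and Amir et al. (2023). Our notion of rigidity is parallel, or infinitesimal bearing, rigidity (Zhao and Zelazo, 2016).

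## 3. Spatial Factor Processes

**Problem Setting.** Let $\mathcal G=(0,1)^K$ with $K\ge2$. Snapshots are indexed by a set $\mathcal T$ with at least two elements, usually $\{1,\dots,T\}$. Hats denote a competing model, whose dimension $\hat D$ may differ from $D$.

### 3.1 Forward Model

**Definition 1 (Spatial Factor Process).** An SFP consists of states $Z^t\in\mathbb R^D$ for $t\in\mathcal T$, linearly independent continuous factors $F=(F_1,\dots,F_D)^\top$ on $\mathcal G$, and injective links $g_\ell$ from $\mathbb R$ to an arbitrary set. Its fields are $u_t=F^\top Z^t$. Two SFPs *match* if, for all $\ell$ outside a countable set,

$$g_\ell(u_t(\ell))=\hat g_\ell(\hat u_t(\ell))\qquad\text{for all }t\in\mathcal T. \tag{1}$$

No regularity of the links is assumed, in their argument or in $\ell$. The hypothesis of Wang et al. implies (1), by taking conditional means.

**Spatial Factors.** Two kernel families receive special attention. We write both as $F=Ae^q$ and call $q$ the *exponent*.

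- A *Gaussian* kernel is $\exp(-(\ell-\rho)^\top\Sigma^{-1}(\ell-\rho))$ with $\Sigma\succ0$. Here $q$ is a quadratic polynomial with $q(0)=0$, and $A>0$ is constant.
- A *Matérn* kernel of fixed order $\nu\in\{3/2,5/2,\dots\}$ has $q=-|\ell-\rho|/\sigma$ with $\sigma>0$. Its amplitude $A$ is a fixed polynomial in $|\ell-\rho|/\sigma$ with positive coefficients.

We say that $F$ has *spatial rank at least two* if $\ell\mapsto[F(\ell)]\in\mathbb{RP}^{D-1}$ has rank at least two somewhere. This forces $D\ge3$.

For isotropic Gaussian or Matérn kernels, three non-collinear centers $\rho_1,\rho_2,\rho_3$ suffice. Indeed, the gradients of $\log(F_1/F_3)$ and $\log(F_2/F_3)$ are independent near $\rho_3$, and hence on a dense set by analyticity.

### 3.2 The Observed Law

Condition (1) pairs the states of two models. Such a pairing can be derived from the distribution of the data.

**Proposition 1.** *Consider two models with random trajectories $Z=(Z^1,\dots,Z^T)$ and $\hat Z$. Let their links be injective, weakly continuous maps into the probability measures on $\mathbb R$. Given $Z$, let the observed series at different locations be independent, with $X^t(\ell)\sim g_\ell(u_t(\ell))$, and likewise for $\hat X$.*

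*If $X$ and $\hat X$ have the same finite-dimensional laws, then there are a coupling of $Z,\hat Z$ and a countable set of locations outside which (1) holds at every point of the support of the coupling.*

This covers a continuous injective nonlinearity followed by additive noise with any unknown, location-dependent, time-invariant law. No condition on moments or characteristic functions is needed. It also covers Poisson and binary observations.

## 4. Identifiability Analysis

We first describe which trajectories are informative.

**Definition 2 (Crossing and Rigidity).** A vector $a\in\mathbb R^D$ *crosses* if $a^\top F$ takes both signs on $\mathcal G$. The *crossing graph* joins $s$ and $t$ when the increment $Z^s-Z^t$ crosses. A graph on $\mathcal T$ is *rigid* if every $Y:\mathcal T\to\mathbb R^D$ satisfying

$$Y^s-Y^t\in\mathbb R\,(Z^s-Z^t)\quad\text{on all edges}$$

has the form $Y=\lambda Z+\beta$, with $\lambda\in\mathbb R$ and $\beta\in\mathbb R^D$.

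With increasing links, two snapshots cross when each exceeds the other somewhere. A single edge is rigid when $T=2$, and a triangle on non-collinear states is rigid when $T=3$ (Lemma 1).

**Theorem 1 (Identifiability of General SFPs).** *Suppose that two SFPs match and that the following conditions hold.*

1. **Analytic factors:** *$F$ and $\hat F$ are real analytic, $F(\ell)\ne0$ for all $\ell$, and $\hat D\le D$.*
2. **Spatial rank:** *$F$ has spatial rank at least two.*
3. **Latent states:** *One of the following holds.*
   - *(a) The states are dense in $\mathbb R^D$.*
   - *(b) The entries of $\hat F$ come from a fixed family $F_\psi(\ell)$, jointly analytic in $\ell$ and $\psi\in\Psi$, where $\Psi\subset\mathbb R^p$ is open and $p\ge1$. Moreover $T\ge Dp+2$, the crossing graph is rigid, and $Z$ lies outside a Lebesgue-null set depending only on $F$, $T$ and the family.*

*Then $\hat D=D$, and there are an invertible matrix $M$, a vector $\beta$ and an analytic function $c$ such that*

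$$\hat Z^t=MZ^t+\beta\quad\text{for all }t,\qquad M^\top\hat F=cF. \tag{2}$$

*Suppose also that both sets of factors come from a family whose products $F_\psi F_{\psi'}$, over unordered pairs and including squares, are linearly independent. Then $\hat F=PF$ and $M=\lambda P$ for a permutation matrix $P$ and a scalar $\lambda\ne0$.*

Every transformation (2) with $c$ nowhere zero can be absorbed by the links. So (2) cannot be improved without restricting the family, and independence of products is one sufficient restriction.

It holds, for example, for the inverse multiquadrics $(\sigma^2+|\ell-\rho|^2)^{-1/2}$ with $\sigma>0$. Their mixed products have distinct squarefree radicands, and their squares have distinct irreducible denominators.

For Gaussian and Matérn kernels, far fewer snapshots are needed. A *patch* is an analytic hypersurface in $\mathcal G$ that is a graph over an open cube in $K-1$ of the coordinates. In the Matérn case it must avoid the centers.

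**Definition 3 (Proper Increments).** A vector $a$ is *proper* if it has no zero entry and $a^\top F$ vanishes on a patch on which, for some $i$, none of the differences $q_i-q_j$ with $j\ne i$ is constant.

**Theorem 2 (Identifiability of Gaussian and Matérn SFPs).** *Suppose that two SFPs match, that both are Gaussian or both are Matérn of the same order, and that the true model satisfies the following conditions.*

1. **Distinct modes:** *$D\ge3$. In the Gaussian case, the differences $q_i-q_D$, $i<D$, are linearly independent over $\mathbb Q$. In the Matérn case, the centers are distinct.*
2. **Rigid crossings:** *The graph of pairs with proper increments is rigid.*

*In the Gaussian case assume $\hat D\le2D-3$. In the Matérn case $\hat D$ is arbitrary. Then $\hat D\ge D$, and after relabelling, the series $\hat Z_i$ with $i>D$ are constant. For $i\le D$ and one scalar $\lambda\ne0$,*

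$$\begin{aligned}
&\text{Gaussian:} && \hat q_i=q_i+r, && \hat Z_i^t=\lambda\,(A_i/\hat A_i)\,Z_i^t+\beta_i,\\
&\text{Matérn:} && \hat F_i=F_i, && \hat Z_i^t=\lambda Z_i^t+\beta_i,
\end{aligned}$$

*where the polynomial $r$ does not depend on $i$.*

No genericity is asked of the competitor. Properness is only slightly stronger than crossing.

**Proposition 2.** *Assume Condition 1 of Theorem 2.*

- *(a) For isotropic Gaussians such that no two of the differences $q_i-q_j$, $i<j$, are proportional, every crossing vector without zero entries is proper.*
- *(b) If the spatial rank is at least two, the proper vectors contain a nonempty open cone that includes almost every crossing vector.*

Under SPACY's prior on centers and scales, the coefficients of the isotropic exponents have a joint density. The conditions on the kernels in Theorem 2 and Proposition 2(a) therefore hold almost surely when $D\ge3$. For such kernels, Theorem 2 applies to **every** three non-collinear states that cross pairwise and differ in each coordinate. The dynamics may be deterministic or take finitely many values. Two such states already determine the exponents up to $r$, whereas one snapshot can be matched by any factors.

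**Applicability to finite grids.** Finitely many sensors and snapshots give only approximate recovery. Take a Gaussian SFP satisfying Conditions 1 and 2 of Theorem 2, with $T$ finite, and put $\zeta_i^t=A_iZ_i^t$. Fix a compact set $\Theta$ of $D$-tuples of distinct Gaussian exponents that contains the true tuple.

A competitor with exponents in $\Theta$ is *consistent* if $\hat u_s-\hat u_t$ and $u_s-u_t$ have the same sign at every sensor, for all $s,t$. This holds if both models have increasing links and satisfy (1) at the sensors. Let $\mathcal E$ be the supremum, over consistent competitors, of

$$\inf_{\pi,r,\lambda,\beta}\Big(\max_i\|\hat q_{\pi(i)}-q_i-r\|+\max_{i,t}\big|\lambda\hat\zeta^t_{\pi(i)}+\beta_i-\zeta_i^t\big|\Big),$$

where $\pi$ is a permutation and $\|\cdot\|$ is a norm on quadratic polynomials.

**Theorem 3 (Finite Grids).** *There is a constant $C$, depending on the true model and $\Theta$, with the following properties.*

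1. *If every point of $\mathcal G$ is within distance $h$ of a sensor, then $\mathcal E\le Ch$.*
2. *For $L$ independent uniform sensors, $\Pr(\mathcal E>x/L)\le Ce^{-x/C}$ for all $x>0$.*
3. *If also each $u_s-u_t$, $s\ne t$, has nonzero gradient at its zeros in $[0,1]^K$, then $\Pr(\mathcal E<x/L)\le Cx$. The rate $1/L$ is thus optimal.*

**Recovery of the causal graph.** In the setting of Proposition 1, suppose that $Z^1$ has full support and the spatial rank is at least two. Pool all times and all points in the support of the coupling into one index set. The resulting states are dense.

Theorem 1(a) then applies to analytic factors. By Proposition 2(b) and Lemma 1, Condition 2 of Theorem 2 also holds automatically. Under the remaining hypotheses of Theorem 2, the observed law alone determines the law of the latent trajectory up to permutation, scaling and shift, apart from constant series. These maps preserve conditional independence and additive-noise structure, so graph identifiability results based on either carry over.

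## 5. Examples and Sharpness

The first two examples satisfy the hypotheses of Theorem 2 of Wang et al., for diffeomorphic $g_\ell$ and generic states, and violate its conclusion.

**Gaussian centers are not identifiable.** For any $v\in\mathbb R^K$,

$$e^{v^\top\ell}\,e^{-\kappa_i|\ell-\rho_i|^2}=C_i\,e^{-\kappa_i|\ell-\rho_i-v/(2\kappa_i)|^2}$$

with constants $C_i>0$. Move each center by $v/(2\kappa_i)$, and set $\hat Z_i=C_iZ_i$ and $\hat g_\ell(y)=g_\ell(e^{-v^\top\ell}y)$. The two models match, so the term $r$ in Theorem 2 is necessary. Likewise, $\hat Z=Z+\beta$ is absorbed by $\hat g_\ell(y)=g_\ell(y-F(\ell)^\top\beta)$.

**Linear independence does not separate the latents.** Let $F=(1,\ell_1,\ell_2)^\top$ and let $M$ be any invertible matrix. Put $\hat F=e^{\ell_1}M^{-\top}F$, $\hat Z=MZ$ and $\hat g_\ell(y)=g_\ell(e^{-\ell_1}y)$. The six factors form a linearly independent analytic family, and the models match at every state.

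**Rigidity is necessary.** The condition in Theorem 1(b) cannot be weakened.

**Proposition 3.** *Let $F$ be nowhere zero and $T$ finite. For almost every $Z$ whose crossing graph is not rigid, some matching SFP with $\hat F=F$ violates (2). Its links are diffeomorphisms if the true links are.*

**The bound $2D-3$ is sharp.** Take kernels as in Proposition 2(a), and let $\gamma>0$ be interior to the range of $F_1/F_2$. Then $(1,-\gamma,0,\dots,0)$ crosses. Near this vector, choose independent $a,a'$ in the hyperplane $z_2=-\gamma z_1$, with their remaining entries positive. The states $0,a,a+a'$ satisfy Condition 2 of Theorem 2.

Multiply all fields by $F_1+\gamma F_2>0$ and absorb this factor in the links. The coefficient of $F_1F_2$ is $Z_2+\gamma Z_1=0$. What remains is a matching Gaussian model with $2D-2$ latent series, none of them constant.

**Two latents are too few.** For $D=2$, the functions $a_1F_1+a_2F_2$ and $a_1^3F_1^3+a_2^3F_2^3$ have the same sign. Two snapshots therefore cannot distinguish the Gaussian exponents $q_i$ from $3q_i$.

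## 6. Conclusion

The sets on which snapshots agree identify spatial factor processes from finite trajectories, with no regularity of the links. The choice of kernel matters for interpretation: with free links, Matérn centers are identifiable and Gaussian centers are not.

Our results do not cover one-dimensional domains or $D\le2$, and we do not know whether $Dp+2$ is optimal in Theorem 1. Theorem 3 assumes exact comparisons at the sensors, so rates under noisy comparisons remain open.

## References

- Abrevaya, J. (2000). Rank estimation of a generalized fixed-effects regression model. *J. Econometrics* 95.
- Améndola, C. and Rodriguez, J. I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.
- Amir, T., Gortler, S., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
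- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Brouillard, P. et al. (2024). Causal representation learning in temporal data via single-parent decoding. Preprint.
- Curtis, S. and Oppenheim, A. (1987). Reconstruction of multidimensional signals from zero crossings. *J. Opt. Soc. Am. A* 4.
- D'Angelo, J. and Lebl, J. (2012). Pfister's theorem fails in the Hermitian case. arXiv:1010.3215.
- Gao, Y. and Ng, S.-C. (2021). On the rank of Hermitian polynomials and the SOS conjecture. arXiv:2112.11655.
- Hälvä, H. et al. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.
- Hälvä, H., So, J., Turner, R. and Hyvärinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. *AISTATS*.
- Huang, X. (1999). On a linearity problem for proper holomorphic maps between balls in complex spaces of different dimensions. *J. Differential Geom.* 51.
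- Lyu, Q. and Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. *NeurIPS*.
- Manski, C. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica* 55.
- Marcotte, S. and Bruna, J. (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- Shiffman, B. (1995). Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *Enseign. Math.* 41.
- Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Taleb, A. and Jutten, C. (1999). Source separation in post-nonlinear mixtures. *IEEE Trans. Signal Process.* 47.
- Wang, K., Varambally, S., Watson-Parris, D., Ma, Y.-A. and Yu, R. (2025). Discovering latent causal graphs from spatiotemporal data. *ICML*. arXiv:2411.05331.
- Yao, W., Chen, G. and Zhang, K. (2022). Temporally disentangled representation learning. *NeurIPS*.
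- Zhao, S. and Zelazo, D. (2016). Bearing rigidity and almost global bearing-only formation stabilization. *IEEE Trans. Automat. Control* 61.

# Appendix

## A. Theory

We repeatedly use one consequence of matching. By injectivity, $u_s(\ell)=u_t(\ell)$ if and only if $\hat u_s(\ell)=\hat u_t(\ell)$, outside a countable set. Removing a countable set from a patch leaves a dense subset. By continuity, for every patch $S$,

$$u_s-u_t\equiv0\text{ on }S\iff\hat u_s-\hat u_t\equiv0\text{ on }S. \tag{3}$$

The same holds with $\mathcal G$ in place of $S$. Hence $Z^s=Z^t$ if and only if $\hat Z^s=\hat Z^t$.

### A.1 The Observed Law

**Proof of Proposition 1.** Fix a countable, measure-determining set of continuous functions $\varphi:\mathbb R\to[0,1]$. Put

$$m_\ell^{t,\varphi}(Z)=\int\varphi\;d\,g_\ell(F(\ell)^\top Z^t),$$

which is continuous in $Z$, and define $\hat m_\ell^{t,\varphi}$ likewise. The collection $\mu_\ell=(m_\ell^{t,\varphi},\hat m_\ell^{t,\varphi})_{t,\varphi}$ lies in a countable product of copies of $L^2(P_Z)\times L^2(P_{\hat Z})$. This space has a countable base.

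For each basic open set $O$, take all of $\{\ell:\mu_\ell\in O\}$ if it is finite, and a countably infinite subset otherwise. Let $\mathcal G_0$ be the countable union of these sets. For every $\ell\notin\mathcal G_0$ there are then distinct $\ell_n\in\mathcal G_0$ with $\mu_{\ell_n}\to\mu_\ell$.

The restrictions of $X$ and $\hat X$ to $\mathcal G_0$ have the same law. Draw this common array, and then draw $Z$ and $\hat Z$ from their conditional laws given it. The average $N^{-1}\sum_{n\le N}\varphi(X^t(\ell_n))$ has conditional variance at most $1/N$ given $Z$. It therefore converges in $L^2$ to $m_\ell^{t,\varphi}(Z)$. By symmetry it also converges to $\hat m_\ell^{t,\varphi}(\hat Z)$.

The two limits agree almost surely, and by continuity they agree on the support of $(Z,\hat Z)$. Varying $\varphi$ gives (1). ∎

### A.2 Rigidity

**Lemma 1.** *Let $D\ge2$.*

1. *A rigid graph is connected. If it has at least three vertices, its states are not collinear.*
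2. *A graph consisting of one edge is rigid. Attaching a new vertex by two edges with independent increments preserves rigidity.*
3. *If the states are dense, and the graph contains every pair whose increment lies in a given nonempty open cone, then it is rigid.*

In part 1 we assume that edges have nonzero increments, as crossing and proper increments do.

**Proof.** (1) Modulo translations, the trivial solutions $Y$ form a space of dimension at most one. Translating one component of a disconnected graph gives $D$ dimensions. Moving collinear states freely along their line gives at least two.

(2) The first claim is immediate. For the second, subtract $\lambda Z+\beta$ so that $Y$ vanishes on the old vertices. Its value at the new vertex lies on two distinct lines through the origin, so it is zero.

(3) Fix finitely many indices. There is a ball far along the cone all of whose points differ from each of these states by a vector in the cone. By density, choose two states in that ball whose difference lies in the cone and whose line avoids the fixed states. By (2), $Y=\lambda Z+\beta$ on the fixed indices. Any two distinct states determine $\lambda$ and $\beta$, so the same formula holds everywhere. ∎

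**Proof of Proposition 3.** The cone $\mathcal C=\{a:a^\top F\ge0\text{ on }\mathcal G\}$ is convex, so its boundary is null. For almost every $Z$, each non-crossing increment is therefore interior to $\mathcal C$ or to $-\mathcal C$. For such a vector, $a^\top F$ has a strict constant sign, since $F$ is nowhere zero.

Let $Y$ witness non-rigidity and put $\hat Z=Z+\epsilon Y$. For small $\epsilon\ne0$, crossing increments are multiplied by positive scalars, and the others stay interior to the same cone. At each $\ell$, the numbers $\hat u_t(\ell)$ and $u_t(\ell)$ thus have the same order and the same ties. Choose an increasing diffeomorphism $h_\ell$ taking the former to the latter, and set $\hat g_\ell=g_\ell\circ h_\ell$. The models match.

If (2) held with $\hat F=F$, then $c$ would be a continuous function with values among the eigenvalues of $M$. It would be constant, giving $M=cI$. This contradicts the choice of $Y$. ∎

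### A.3 General Identifiability

We use two classical results.

- **Chevalley's extension theorem.** A valuation on a field extends to any larger field, with a possibly larger ordered value group.
- **Local fundamental theorem of projective geometry** (see Shiffman, 1995). Let $n\ge2$. A continuous injection from a connected open subset of $\mathbb{RP}^n$ into $\mathbb{RP}^n$ that preserves collinearity is the restriction of a projective transformation.

Let $\Omega\subset\mathbb R^K$ be connected and open. Let $F:\Omega\to\mathbb R^D\setminus\{0\}$ be analytic, with linearly independent entries and spatial rank at least two.

Suppose that $a_0^\top F$ has a zero at which its gradient is nonzero. The implicit function theorem gives a ball $U\ni a_0$ and a box in which, for each $a\in U$, the zero set of $a^\top F$ is a patch

$$S_a=\{(x,\phi(a,x)):x\in J\},$$

after permuting coordinates. We take $\phi$ analytic near $\overline{U\times J}$, and $\partial_K(a^\top F)\ne0$ in the box. We call these data a *chart*. Since $F\ne0$, the union of the $S_a$ over any open subset of $U$ is open.

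The map $(a,\ell)\mapsto a^\top F(\ell)$ is a submersion. By the parametric form of Sard's theorem, zero is a regular value of $a^\top F$ for almost every $a$. Hence countably many charts cover almost every crossing vector. Crossing vectors form a nonempty open set, because the ratios of the factors are not all constant, so charts exist.

For an analytic map $H:\Omega\to\mathbb R^{\hat D}$ and a chart, define

$$\Delta_H(a)=\det\int_J (HH^\top)(x,\phi(a,x))\,dx .$$

This function is analytic in $a$. It vanishes exactly when $H$ has a nonzero *relation* on $S_a$, meaning a vector $b$ with $b^\top H\equiv0$ there.

**Lemma 2 (Hyperplane Sections).** *Fix a chart.*

1. *For $a$ in an open subset of $U$ of full measure, every relation of $F$ on $S_a$ is a multiple of $a$.*
2. *Let $H$ have linearly independent entries, with $\hat D\le D$ and $\Delta_H\equiv0$ on $U$. Then $\hat D=D$ and $M^\top H=cF$ for an invertible matrix $M$ and an analytic function $c$.*

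**Proof.** Let $H$ be as in part 2. The choice $H=F$ is allowed. Let $V_a$ and $W_a$ be the spans of the entries of $F$ and $H$ restricted to $S_a$. They lie in the fraction field $\mathcal M_a$ of the real analytic functions on $S_a$.

An element of $\mathcal M_a$ that is algebraic over $\mathbb R$ takes finitely many values, so it is constant. By Cayley–Hamilton,

$$\omega\in\mathcal M_a,\quad \omega V_a\subset V_a\quad\Longrightarrow\quad\omega\text{ is constant}. \tag{4}$$

The Gram matrices are analytic in $a$, so $\dim V_a$ and $\dim W_a$ are maximal on an open set of full measure. Shrink $U$ inside this set so that the spaces of relations have analytic bases. Some $S_a$ passes through a point where $[F]$ has rank at least two, since such points are dense. The map $[F]$ is not constant on that patch, so $\dim V_a\ge2$ throughout $U$.

*Step 1: order of vanishing.* Let $b(a)\ne0$ be an analytic family of relations of $H$. The function $b(a)^\top H(\ell)$ is not identically zero. It vanishes on the connected hypersurface $I=\{(a,\ell):\ell\in S_a\}$, for which $a^\top F(\ell)$ is a defining function. Thus

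$$b(a)^\top H(\ell)=w(a,\ell)\,\big(a^\top F(\ell)\big)^m, \tag{5}$$

where $m\ge1$ and $w$ is analytic with $w|_I\not\equiv0$. Shrink $U$ so that $w\not\equiv0$ on each $S_a$.

Differentiate (5) $m$ times in $a$ and restrict to $S_a$. This gives $wV_a^m\subset W_a$, where $V_a^m$ is the span of all products of $m$ elements of $V_a$.

Suppose that $\dim W_a\le\dim V_a$. For independent $f_1,f_2\in V_a$, counting dimensions gives $f_1^{m-1}V_a=V_a^m=f_2^{m-1}V_a$. By (4), $(f_1/f_2)^{m-1}$ is constant, which forces $m=1$. We have shown that

$$\dim W_a\le\dim V_a\quad\Longrightarrow\quad m=1\ \text{ and }\ W_a=wV_a. \tag{6}$$

*Step 2: proof of part 1.* Take $H=F$, and suppose that some family of relations $b(a)$ is independent of $a$ as a vector. By (6) and (4), $w$ equals a constant $\lambda(a)$ on $S_a$, and $\lambda$ is analytic. Then $b(a)-\lambda(a)a$ is a nonzero family of relations whose order in (5) is at least two. This contradicts (6). Hence $\dim V_a=D-1$.

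*Step 3: the relation defines a local diffeomorphism.* For general $H$ we now have $\dim W_a\le\hat D-1\le\dim V_a$. By (6), $W_a=wV_a$. Therefore $\hat D=D$, and $b(a)$ spans the relations of $H$. For $v\in\mathbb R^D$, differentiating (5) in $a$ gives, on $S_a$,

$$(\partial_vb)^\top H=w\,v^\top F,\qquad(\partial_v^2b)^\top H=2(\partial_vw)\,v^\top F. \tag{7}$$

By the first identity, $\partial_vb\in\mathbb Rb$ if and only if $v\in\mathbb Ra$. So $[a]\mapsto[b(a)]$ is a local diffeomorphism of $\mathbb{RP}^{D-1}$. Shrink $U$ to make it injective.

*Step 4: this map preserves lines.* Fix $a$ and put $\eta_v=\partial_vw/w\in\mathcal M_a$, which is linear in $v$. The second identity in (7) gives $\eta_v\,v^\top F\in V_a$ for all $v$. We claim that every $\eta_v$ is constant.

Otherwise some $\eta_{v_0}$ is transcendental over $\mathbb R$. Extend the valuation $-\deg$ of $\mathbb R(\eta_{v_0})$ to a valuation $\operatorname{val}$ of $\mathcal M_a$. Let $\mu=\min_i\operatorname{val}(F_i)$, which is the minimum of $\operatorname{val}$ on $V_a$. The sets

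$$\{v:\operatorname{val}(\eta_v)\ge0\},\qquad\{v:\operatorname{val}(v^\top F)>\mu\}$$

are proper subspaces of $\mathbb R^D$. For $v$ outside both, $\operatorname{val}(\eta_v\,v^\top F)<\mu$. This contradiction proves the claim.

By (7), $\partial_v^2b-2\eta_v\partial_vb$ is a relation, hence a multiple of $b$. It follows that

$$\partial_v(b\wedge\partial_vb)=2\eta_v\,b\wedge\partial_vb .$$

For $v\notin\mathbb Ra$, the plane spanned by $b$ and $\partial_vb$ is therefore constant along the segment $(a+\mathbb Rv)\cap U$. So the map preserves collinearity.

*Step 5: conclusion.* Since $D-1\ge2$, the local fundamental theorem gives $[b(a)]=[Ma]$ with $M$ invertible. For $\ell$ in the open set $\bigcup_aS_a$, the vector $M^\top H(\ell)$ annihilates a nonempty open subset of $F(\ell)^\perp$. It is thus parallel to $F(\ell)$. By analyticity this holds on all of $\Omega$, with $c=F^\top M^\top H/|F|^2$. ∎

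**Proof of Theorem 1.**

*Step 1: $\Delta_{\hat F}$ vanishes identically on some chart.* If an increment $a$ lies in a chart, then by (3) the corresponding increment $\hat a\ne0$ is a relation of $\hat F$ on $S_a$. Hence $\Delta_{\hat F}(a)=0$. In case (a) the increments are dense, so $\Delta_{\hat F}\equiv0$ on every chart.

In case (b), fix $\hat D\le D$. Parametrize $\hat F$ by $\theta\in\Psi^{\hat D}$ and put $n=\hat Dp+1\le T-1$. Choose $n$ charts from the countable cover, with determinants $\Delta_j(a,\theta)$, and $n$ multi-indices $\alpha_j$. The set

$$\big\{(\theta,a^1,\dots,a^n):\ \partial_a^{\alpha_j}\Delta_j(a^j,\theta)=0,\ \ \nabla_a\partial_a^{\alpha_j}\Delta_j(a^j,\theta)\ne0\ \text{ for all }j\big\}$$

is a manifold of dimension $\hat Dp+nD-n=nD-1$. Its projection to $\mathbb R^{nD}$ is null. Let $\mathcal N$ be the union of these countably many projections.

A nonzero analytic function vanishes to finite order at each of its zeros. So if $(a^1,\dots,a^n)\notin\mathcal N$ and $\Delta_j(a^j,\theta)=0$ for all $j$, then some $\Delta_j(\cdot,\theta)$ vanishes identically.

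For any forest with $n$ edges, the linear map from trajectories to their $n$ increments is onto. The preimage of $\mathcal N$ is therefore null. Exclude these preimages, for all forests and all $\hat D\le D$. Also exclude the null set of trajectories having a crossing increment that is not covered by the conclusion of Lemma 2(1) in some chart. The crossing graph is connected, so it contains a forest with $n$ edges. This proves the claim of Step 1.

*Step 2: the latents.* Lemma 2 gives $\hat D=D$ and $M^\top\hat F=cF$. Put $Y=M^{-1}\hat Z$, so that $\hat u_t=c\,F^\top Y^t$.

Call $a\ne0$ *good* if it spans the relations of $F$ on some patch $S$. Let $a=Z^s-Z^t$ be good. If $c\equiv0$ on $S$, then (3) makes every increment a relation on $S$. The states would then be collinear, contrary to density or to Lemma 1(1). Hence $c\not\equiv0$ on $S$. By (3) and analyticity, $Y^s-Y^t$ is a relation of $F$ on $S$, so it lies in $\mathbb Ra$.

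In case (b), all crossing increments are good. In case (a), the good vectors contain an open cone, and Lemma 1(3) applies. In both cases $Y=\lambda Z+\beta$, and $\lambda\ne0$ because $\hat Z$ is not constant. Absorbing $\lambda$ into $M$ and $c$ proves (2).

*Step 3: independent products.* Put $G=M^\top\hat F=cF$. Then $F_iG_j=F_jG_i$. By independence of the products, this identity remains true when distinct kernels are treated as indeterminates. So $F_i$ divides the nonzero linear form $G_i$. Therefore $c$ is a nonzero constant and each $F_i$ occurs among the $\hat F_j$. This gives $\hat F=PF$ and $M=cP$. ∎

### A.4 Gaussian and Matérn Identifiability

For a field $\Bbbk$ of characteristic zero and a lattice $\Lambda\cong\mathbb Z^n$, let $\Bbbk[\Lambda]$ be the Laurent polynomial ring with basis $y^q$, $q\in\Lambda$. It is a unique factorization domain. Its units are the *monomials* $\kappa y^q$ with $\kappa\ne0$.

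If $q_1,\dots,q_D$ are affinely independent over $\mathbb Q$, a nonzero difference $q_i-q_j$ determines $(i,j)$. Hence

$$\text{two distinct translates of }\{q_1,\dots,q_D\}\text{ share at most one point.} \tag{8}$$

**Lemma 3 (Sparse Multiples).** *Let $\Phi=\sum_{i=1}^DB_iy^{q_i}$, with $D\ge3$, all $B_i\ne0$, and affinely independent $q_i$.*

1. *$\Phi$ is irreducible.*
2. *Every nonzero multiple $w\Phi$ has at least $D$ terms.*
3. *If $w\ne0$ is not a monomial, then $w\Phi$ has at least $2D-2$ terms.*

**Proof.** (1) Enlarge $\Lambda$ to a lattice with a basis containing the vectors $(q_i-q_D)/N$, $i<D$, for some integer $N$. It suffices to prove irreducibility there. Up to a unit, $\Phi=B_1y_1^N+Q$, where $Q=B_D+\sum_{1<i<D}B_iy_i^N$. The polynomial $Q$ is nonconstant. It is squarefree, because $\partial Q/\partial y_2$ is a constant times a power of $y_2$, and $y_2\nmid Q$. Eisenstein's criterion applies.

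(2) The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. That of $w\Phi$ thus has dimension at least $D-1$, and so at least $D$ vertices.

(3) If $w\Phi$ has exactly $D$ terms, its exponents are affinely independent. It is then irreducible by (1), so $w$ is a monomial. This settles $D=3$. We proceed by induction for $D\ge4$.

Split $w$ along the cosets of the subgroup $\Lambda_0$ generated by the $q_i-q_j$. Two nonzero parts would give at least $2D$ terms by (2). We may therefore assume that $\Phi=Y_1+\dots+Y_D$ in independent variables and that $w$ is a homogeneous Laurent polynomial in them.

Let $w_i$ be the part of $w$ of lowest degree in $Y_i$, and put $\Phi_i=\Phi-Y_i$. The part of $w\Phi$ of lowest degree in $Y_i$ is $w_i\Phi_i$.

*Case 1: some $w_i$ is not a monomial.* By induction $w_i\Phi_i$ has at least $2D-4$ terms. The product $w\Phi$ also has terms of higher degree in $Y_i$, and we are done if it has two. Suppose it has exactly one. After multiplying by a power of $Y_i$,

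$$w\Phi=w_i\Phi_i+\mu Y_i^d,$$

where $d\ge1$, $\mu$ is a monomial, and $w_i,\mu$ do not involve $Y_i$. Substituting $Y_i=-\Phi_i$ gives $w_i\Phi_i=-\mu(-\Phi_i)^d$. Since $w_i$ is not a monomial, $d\ge2$. So $w\Phi$ has at least $1+\binom D2\ge2D-2$ terms.

*Case 2: every $w_i$ is a single term of $w$.* These terms are not all equal, since a term of minimal degree in every variable would be the only term of the homogeneous $w$.

If three of them are distinct, then (8) shows that the corresponding products $w_i\Phi_i$ supply at least $3(D-1)-3\ge2D-2$ terms. Otherwise $w_i=w_j\ne w_k$ for some $i\ne j$ and some $k$. Then $w_i\Phi_i$ and $w_j\Phi_j$ together supply $D$ terms, and by (8), $w_k\Phi_k$ supplies at least $D-2$ more. ∎

We use Theorem 3 of Ax (1971) in the following form.

**Ax's theorem.** *Let $f_1,\dots,f_n$ be real analytic on a connected open subset of $\mathbb R^m$, and linearly independent over $\mathbb Q$ modulo constants. Then*

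$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+\operatorname{rank}(\partial f_i/\partial x_j),$$

*where the rank is the generic rank.*

Let $\Lambda$ be the additive group generated by the exponents of both models. Let $\Bbbk$ be the field generated over $\mathbb R$ by the coordinates and, in the Matérn case, by the distances to the centers of both models. It is algebraic over the field of rational functions, and it contains all exponents and amplitudes.

The group $\Lambda$ contains no nonzero constant. For Gaussians this follows from $q(0)=0$. For Matérn kernels, the function $1$ and the distances to distinct points are linearly independent over $\mathbb R$. Indeed, a relation extends to $\mathbb R^K$ by analytic continuation, and each distance is nondifferentiable only at its own center. In particular, Condition 1 of Theorem 2 makes the $q_i$ affinely independent over $\mathbb Q$ in both cases.

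**Lemma 4 (Divisibility).** *Let $a$ be proper, with patch $S$ shrunk to avoid all Matérn centers. Then $\Bbbk$ embeds by restriction in the fraction field of the analytic functions on $S$. The kernel of the evaluation $y^q\mapsto e^q|_S$ on $\Bbbk[\Lambda]$ is generated by*

$$\Phi_a=\sum_{i=1}^Da_iA_iy^{q_i}.$$

**Proof.** Shrinking $S$ preserves properness, by analyticity. Let $\Bbbk_S$ be generated by the restrictions of the generators of $\Bbbk$. Its transcendence degree $\tau$ is $K-1$ if a nonzero polynomial vanishes on $S$, and $K$ otherwise.

Let $f_1,\dots,f_n\in\Bbbk_S$ be analytic on $S$ and $\mathbb Q$-independent modulo constants. Append real multiples of the $K-1$ graph coordinates, avoiding the countably many multipliers that destroy independence. The enlarged list has Jacobian rank $K-1$, so Ax's lower bound is $n+2(K-1)$. Subtracting $\tau$ for $\Bbbk_S$ and $K-1$ for the appended exponentials gives

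$$\operatorname{trdeg}_{\Bbbk_S}\Bbbk_S(e^{f_1},\dots,e^{f_n})\ge n+K-1-\tau. \tag{9}$$

Suppose that $\tau=K-1$. Let the $f_j$ represent a basis of the group generated by the $q_i|_S$ modulo constants. By (9), their exponentials are algebraically independent over $\Bbbk_S$. Write $\sum_ia_iA_ie^{q_i}=0$ as a Laurent polynomial relation among them. The index singled out in Definition 3 contributes a monomial shared with no other index, and its coefficient is nonzero. This is a contradiction, so $\tau=K$.

Every nonzero polynomial expression in the coordinates and distances satisfies an algebraic equation with polynomial coefficients and nonzero constant coefficient. If it vanished on $S$, so would that coefficient. Hence restriction embeds $\Bbbk$.

A basis $f_1,\dots,f_n$ of $\Lambda$ therefore stays independent modulo constants on $S$. By (9), the image of $\Bbbk[\Lambda]$ has transcendence degree at least $n-1$ over $\Bbbk$. The kernel is thus a prime ideal of height at most one. It contains $\Phi_a$, which is irreducible by Lemma 3, so it equals $(\Phi_a)$. ∎

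**Proof of Theorem 2.** Fix an edge with proper increment $a$, and let $\hat a\ne0$ be the competitor's increment. Distinct kernels have distinct exponents, so

$$\hat\Phi=\sum_j\hat a_j\hat A_jy^{\hat q_j}$$

is nonzero. By (3) and Lemma 4, it is a multiple of $\Phi_a$.

*Gaussian case.* Since $\hat\Phi$ has at most $2D-3$ terms, Lemma 3 gives $\hat\Phi=\kappa y^r\Phi_a$. All coefficients are real, so $\kappa\in\mathbb R\setminus\{0\}$. The competitor's exponents thus contain the translate $\{q_i+r\}$.

Two different values of $r$ would give at least $2D-1$ exponents, by (8). So $r$ is the same for every edge. Relabel so that $\hat q_i=q_i+r$ for $i\le D$. On each edge we obtain

$$(\hat A_i/A_i)\,\hat a_i=\kappa a_i\quad(i\le D),\qquad\hat a_i=0\quad(i>D), \tag{10}$$

with $\kappa\ne0$ depending on the edge.

*Matérn case.* Split $\hat\Phi$ along the cosets of the subgroup $\Lambda_0$ generated by the $q_i-q_j$. Each nonzero part is a multiple of $\Phi_a$, so it has at least $D$ terms.

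Two exponents in one part differ by a nonzero sum $\sum_in_iq_i$, with integers $n_i$ summing to zero. Each exponent is a negative multiple of a single distance function. By independence of the distance functions, the two exponents are $nq_i$ and $nq_j$, for some $i\ne j$ and some positive integer $n$.

The exponents of this part are therefore exactly $nq_1,\dots,nq_D$, with a common $n$. By Lemma 3 they form a translate of $\{q_i\}$, so $n=1$. Hence there is only one nonzero part, and $\hat\Phi=\kappa\Phi_a$. Equal exponents give equal kernels. After relabelling, $\hat F_i=F_i$ for $i\le D$, and (10) holds with $\hat A_i=A_i$ and $\kappa$ real.

In both cases, apply rigidity to $Y_i=(\hat A_i/A_i)\hat Z_i$, $i\le D$. This gives the stated formulas, with $\lambda\ne0$. The remaining series are constant by (10), since the graph is connected. ∎

**Proof of Proposition 2.** (a) Let $f=a^\top F$ take both signs. It is positive on a small ball and negative on a translate of that ball. Each of the parallel segments joining them contains a zero, so the zero set has positive $(K-1)$-dimensional measure. This set is covered by countably many patches, taken from the regular zero sets of the derivatives of $f$. It meets one patch $S$ in positive measure, so $f\equiv0$ on $S$ by analyticity.

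If $a$ is not proper, every index $i$ has a partner $j$ with $q_i-q_j$ constant on $S$. Since $D\ge3$, this happens for two different pairs. The corresponding level sets are spheres or hyperplanes. They share a patch, so they coincide, and their defining polynomials are proportional. This contradicts the hypothesis.

(b) Let $\Omega$ be $\mathcal G$ with any Matérn centers removed, which is connected. For $i\ne j$ take $H=(1,q_i-q_j)^\top$. Since $2<D$, Lemma 2(2) shows that $\Delta_H\not\equiv0$ on every chart. In each chart, the vectors with no zero entry and with all these determinants nonzero form an open set of full measure. These vectors and their nonzero multiples are proper. ∎

### A.5 Finite Grids

**Proof of Theorem 3.** The positive constants $c,C$ may change from line to line. Taking $\lambda=0$ shows that $\mathcal E$ is bounded.

*Step 1: one edge.* Fix a proper edge with patch $S$. Write $a=\zeta^s-\zeta^t$ and $f=\sum_ia_ie^{q_i}$. For polynomials $\omega_i$, Lemmas 3 and 4 give

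$$\sum_i\omega_ia_ie^{q_i}\equiv0\text{ on }S\quad\Longrightarrow\quad\omega_1=\dots=\omega_D. \tag{11}$$

Taking $\omega_i=\partial_jq_i$ shows that $\nabla f\not\equiv0$ on $S$. Replace $S$ by the closure of a smaller patch on which $\nabla f\ne0$.

Describe a competitor on this edge by $\vartheta=((\hat q_i-\hat q_D)_{i<D},b)$, where $b$ is its increment $\hat\zeta^s-\hat\zeta^t$ normalized to unit length. Put $f_\vartheta=\sum_ib_ie^{\hat q_i-\hat q_D}$. By Lemmas 3 and 4, $f_\vartheta|_S=0$ only for finitely many $\vartheta$ with distinct exponents. These are the relabellings of the true parameters, with $b=\pm a/|a|$. Let $d(\vartheta)$ be the distance to this finite set.

At each of these zeros, the differential of $\vartheta\mapsto f_\vartheta|_S$ is injective. Indeed, for a tangent vector $(\dot q,\dot b)$ in its kernel, (11) says that $\dot b_i/b_i+\dot q_i$ does not depend on $i$. Since $\dot q_D=0$ and $\dot q_i(0)=0$, we get $\dot q=0$ and $\dot b\in\mathbb Rb$. Tangency to the unit sphere then gives $\dot b=0$.

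Together with compactness of $\Theta$, this yields

$$\max_S|f_\vartheta|\ge c\,d(\vartheta).$$

The map $\vartheta\mapsto f_\vartheta|_S$ is also smooth into $C^1(S)$, so $f_\vartheta|_S$ has Lipschitz constant at most $Cd(\vartheta)$. We can therefore cut $S$ into finitely many small patches, independent of $\vartheta$, such that on at least one of them $f_\vartheta\ge cd(\vartheta)/2$ throughout or $f_\vartheta\le-cd(\vartheta)/2$ throughout.

*Step 2: upper bounds.* Do this for every proper edge. Suppose that each small patch has, within distance $\delta$, a sensor where its function $f$ is positive and one where it is negative. A consistent competitor then has nonzero increments on these edges, and $f_\vartheta$ takes the same signs at those sensors. The functions $f_\vartheta$ are uniformly Lipschitz on $[0,1]^K$. Hence $d(\vartheta)\le C\delta$ on every edge.

For small $\delta$, all edges select the same relabelling, since no nontrivial permutation of the $q_i$ is a translation. With this relabelling, the exponent differences and the directions of the increments are accurate to $C\delta$.

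Center $\zeta$ and $\hat\zeta$ in time, and normalize $\hat\zeta$ to unit length. Consider the linear map that sends a centered trajectory to the components of its edge increments orthogonal to the true increments. By rigidity, which is invariant under diagonal scaling, its kernel is $\mathbb R\zeta$. Its value at $\hat\zeta$ has norm at most $C\delta$. So $\hat\zeta$ is within $C\delta$ of $\pm\zeta/|\zeta|$, and $\mathcal E\le C\delta$.

Since $\nabla f\ne0$ on $S$, in part 1 we may take $\delta=Ch$ for small $h$. For part 2, each one-sided $\delta$-neighborhood of a small patch has volume at least $c\delta$ when $\delta$ is small. The probability that one of them contains no sensor is at most $Ce^{-cL\delta}$. Boundedness of $\mathcal E$ covers large $h$ and large $x/L$, after increasing $C$.

*Step 3: lower bound.* Under the gradient condition, the set where $\min_{s\ne t}|u_s-u_t|\le\eta$ has volume at most $C\eta$. With probability at least $1-CL\eta$, it contains no sensor. On this event, every perturbation of $\zeta$ of size $c\eta$, with the true exponents, is consistent.

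Choose such a perturbation orthogonal to $\zeta$ and to the constant trajectories. This is possible because $D(T-1)>1$. For small $\eta$, its error is at least $c'\eta$. Taking $\eta=x/(c'L)$ proves part 3 for small $x$, and the bound is trivial for larger $x$. ∎
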